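# COLOR SYMMETRY HANDLING CAN DESTROY COMPACT FORMULATIONS, WHATEVER THE REPRESENTATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbitopes remove the symmetry among $k$ interchangeable colors by keeping the lexicographic representative of each orbit. We ask whether some other choice of representatives can be combined with problem-specific structure at polynomial cost, and show that in general none can.

For every large $k$ we construct a tree with $n\le\exp(\ln^{50}k)$ nodes. For every system of representatives fixed in advance and almost all labelings of this tree, the representatives that are feasible for the maximum $k$-colorable subgraph problem span a polytope of linear and semidefinite extension complexity at least $\exp(k/\ln^{40}k)$. Without symmetry handling, the natural LP-relaxation is integral. For a totally unimodular assignment model of comparable size, the same bound holds even if the representatives are tailored to the model. Both bounds are superpolynomial in $n$, allow $e^{\varepsilon k}$ representatives per orbit for a constant $\varepsilon>0$, and are tight up to a polylogarithmic factor in the exponent.

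## 1. Introduction

Many integer programs assign objects to $k$ interchangeable classes, or colors. Permuting the colors turns one solution into as many as $k!$ equivalent ones. The polyhedral remedy is to retain one representative of each orbit and to study the convex hull of what is left. For lexicographic representatives and no further constraints, this hull is the packing orbitope, which has a complete linear description [13] and a compact extended formulation [8].

In applications, the orbitope has to be combined with the constraints of a problem. Januschowski and Pfetsch [11] examined this combination for the maximum $k$-colorable subgraph problem. They found that facets of the two ingredients survive only under technical conditions, which involve both the graph and the labeling of its nodes. One may suspect that the lexicographic rule is to blame. Each orbit offers up to $k!$ candidates, and the choice can be made freely from orbit to orbit. Is there a choice under which problems with a compact description keep one?

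The goal of this paper is to answer this question negatively, without complexity assumptions and without any assumption on how the representatives are chosen. We treat two settings, both for large $k$ and with instances of size quasi-polynomial in $k$.

- The representatives are fixed independently of the problem, as for orbitopes. Then the combination with the maximum $k$-colorable subgraph problem needs linear and semidefinite formulations of size $\exp(k/\ln^{O(1)}k)$ for almost all labelings of one explicit tree (Theorem 2).
- The representatives may depend on the problem. Then the same bound holds for an explicit bipartite matching model (Theorem 3).

For the lexicographic rule, enumerating the first row in which each color occurs gives formulations of size $\exp(k\ln^{O(1)}k)$ on these instances. Thus, no choice of representatives does essentially better than this enumeration.

The paper is organized as follows. Section 2 states the results and reduces them to one theorem on a block model. Section 3 shows that representatives are globally far from every product distribution. Section 4 shows that, under a random labeling, they nevertheless resemble a product distribution on small sets of blocks. In Section 5, we prove that a small formulation cannot tell these two situations apart. The proofs of two auxiliary lemmas appear in the appendix.

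### 1.1. Related Work

The closest work is [11], which studies the lexicographic case through its facets. Several hardness results are known for particular rules. Computing lexicographic leaders is NP-hard for general groups [7], and variable fixing is NP-hard for covering orbitopes [12]. Hojny and Pfetsch [10] study the polytopes of lexicographic leaders for general groups. Campos et al. [6] derive order-dependent hardness results for the representatives formulation of graph coloring.

Arbitrary representatives were considered by Anders, Brenner, and Rattan [1]. They show that efficient complete symmetry breaking for row-column symmetries would place graph isomorphism in coNP. In our setting, the group alone is harmless, and so is the problem alone. We know of no earlier lower bound for their combination that covers all choices of representatives.

Our proof uses several ideas from elsewhere. Conditioning on a few variables until a potential stabilizes is familiar from correlation rounding [20]. Testing a relaxation against a low-degree truncation of a planted distribution is pseudo-calibration [3], which was applied to linear formulations in [5]. Approximating semidefinite factors by low-degree squares goes back to Lee, Raghavendra, and Steurer [15]. Exponential bounds of this kind were recently obtained by Kothari and Lin [14] and by Pelleriti and Pokutta [19]. Section 5 follows this general scheme, with a self-contained proof whose entropy estimate is the one used for quantum random access codes [18].

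Those lower bounds start from a distribution that is designed to be hard. Here the set of points is chosen by an adversary, and our main contribution is to find a hard distribution inside every such set (Sections 3 and 4).

### 1.2. Notation, Basic Definitions and Known Facts

Let $[n]=\{1,\dots,n\}$, and let $\mathcal M_{n,k}$ be the set of 0/1-matrices of size $n\times k$ with row sums at most 1. We view such a matrix as giving each row a color in $[k]$ or the value 0. The symmetric group $\mathfrak S_k$ permutes the columns. For a graph $G$ on $[n]$, the polytope $\mathrm P_k(G)$ is the convex hull of the matrices in $\mathcal M_{n,k}$ in which adjacent nodes never share a color.

**Definition 1.** Let a group act on a finite set. A *selection of multiplicity $K$* is a subset that meets every orbit in at least one and at most $K$ points.

The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least $r$ such that $Q$ is an affine image of an affine section of $\mathbb R^r_+$. Using the cone of positive semidefinite (psd) matrices of order $r$ instead defines $\mathrm{sxc}(Q)\le\mathrm{xc}(Q)$. We need three standard facts.

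**(F1)** Neither quantity increases when passing to a face or an affine image. For the convex hull of a union of polytopes $Q_i$, we have $\mathrm{xc}\le\sum_i(\mathrm{xc}(Q_i)+1)$, and likewise for $\mathrm{sxc}$, by the disjunctive construction [2].

**(F2)** Let $\mathrm{sxc}(Q)<r$. Consider finitely many affine functions $F_y$ with values in $[0,\Delta]$ on $Q$, and finitely many points $\chi\in Q$. Then $F_y(\chi)=\operatorname{tr}(M_yB_\chi)$ for psd matrices $M_y,B_\chi$ of order $r$ [9]. These can be chosen with operator norm at most $\sqrt{r\Delta}$ [4].

**(F3)** Suppose that each of the $N$ increments of a martingale lies, given the past, in an interval of length $c$. Then the martingale gains at least $\tau$ with probability at most $\exp(-2\tau^2/(Nc^2))$. The same tail bound holds for a function of $N$ independent variables that changes by at most $c$ when one variable changes [17].

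## 2. The Cost of Symmetry Handling

We begin with the upper bound. Besides the matrix $x$, a model may have variables $f$ that are fixed by the group.

**Proposition 1.** *Let $\mathcal F$ be an $\mathfrak S_k$-invariant set of 0/1-vectors $(x,f)$ with $x\in\mathcal M_{n,k}$. Let $X\subseteq\mathcal F$ consist of the vectors in which $x$ is lexicographically maximal in its orbit. Then $\mathrm{xc}(\operatorname{conv}X)\le(n+1)^k(\mathrm{xc}(\operatorname{conv}\mathcal F)+1)$.*

*Proof.* For each column, prescribe its first nonzero row, or prescribe that it is zero. This defines a face of $\operatorname{conv}\mathcal F$, and it determines whether $x$ is lexicographically maximal. Hence, $X$ is the union of the vertex sets of at most $(n+1)^k$ faces, and (F1) applies. □

### 2.1. Lower Bounds

If $G$ is a tree and $k>3$, then edge, packing, and non-negativity inequalities describe $\mathrm P_k(G)$ completely [11, Theorem 5]. Symmetry handling changes this drastically.

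**Theorem 2.** *There is $\varepsilon>0$ such that, for every sufficiently large $k$, some tree with $n\le\exp(\ln^{50}k)$ nodes has the following property. Let $X\subseteq\mathcal M_{n,k}$ be any selection of multiplicity $e^{\varepsilon k}$. Then, for at least a fraction $1-1/k$ of the $n!$ labelings of the tree, the labeled tree $G$ satisfies*
$$\mathrm{sxc}\big(\operatorname{conv}(X\cap\mathrm P_k(G))\big)\ge\exp(k/\ln^{40}k).$$

Here $X$ is chosen before the labeling. To remove this restriction, we consider permutations of $[n]$ whose fixed points may be colored. The model has binary variables $f_{vv'}$ for $v\neq v'$ in $[n]$ and $x_{vd}$ for $v\in[n]$, $d\in\{0,\dots,k\}$. Its constraints are
$$\sum_{v'\ne v}f_{vv'}+\sum_{d=0}^kx_{vd}=1,\qquad\sum_{v'\ne v}f_{v'v}+\sum_{d=0}^kx_{vd}=1\qquad(v\in[n]).\tag{1}$$
This is a perfect matching problem in a bipartite multigraph, so the system is totally unimodular. The group $\mathfrak S_k$ permutes the columns $1,\dots,k$ of $x$.

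**Theorem 3.** *There is $\varepsilon>0$ such that, for every sufficiently large $k$, there is $n\le\exp(\ln^{50}k)$ with the following property. Every selection $X$ of multiplicity $e^{\varepsilon k}$ among the binary solutions of (1), with respect to $\mathfrak S_k$, satisfies*
$$\mathrm{sxc}(\operatorname{conv}X)\ge\exp(k/\ln^{40}k).$$

**Remark 4.** In both theorems, the lower bound exceeds every quasi-polynomial in $n$. By Proposition 1, the lexicographic selection has formulations of size at most $\exp(k\ln^{51}k)$ on the same instances.

### 2.2. The Block Model

From now on, $q$ is a sufficiently large number of colors, and asymptotic notation refers to $q\to\infty$, uniformly in all other choices. Let $\Sigma=\{0,1,\dots,q\}$ and
$$L=\lceil\ln q\rceil,\quad b=L^{50},\quad R=2^{L^{46}},\quad m=\lceil q/L^{47}\rceil,\quad s=mb.$$
Thus, $s\sim qL^3$, $m\ln R=o(q)$, and $\ln q=o(\ln R)$.

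There are $m$ *blocks*. Each block has $R$ options, and each option consists of $b$ positions. The *positions* are therefore the triples $(a,i,j)\in[m]\times[R]\times[b]$. A *labeling* $\lambda$ is a bijection from the positions to a fixed set of labels.

The *slots* are the elements of $I=[m]\times[b]$. Given $z\in[R]^m$, slot $(a,j)$ *occupies* position $(a,z_a,j)$ and carries its label. A coloring is an element $x\in\Sigma^I$. The group $\mathfrak S_q$ acts on colorings and fixes the value 0.

For a permutation $\sigma$ of $I$, put $x^\sigma_v=x_{\sigma v}$. Given $z$, let $\lambda^\sigma$ be the labeling under which slot $v$ carries the label that slot $\sigma v$ carries under $\lambda$. Unoccupied positions keep their labels. Passing from $(\lambda,x)$ to $(\lambda^\sigma,x^\sigma)$ does not change the color of any label.

**Definition 2.** A *scheme of multiplicity $K$* assigns to each pair $(\lambda,z)$ a selection $X(\lambda,z)\subseteq\Sigma^I$ of multiplicity $K$, such that
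$$X(\lambda^\sigma,z)=\{x^\sigma:x\in X(\lambda,z)\}\qquad\text{for all }\sigma.$$

Let $\chi(z,x)$ be the 0/1-vector, indexed by pairs of a position and an element of $\Sigma$, that has its ones at the pairs $((a,z_a,j),x_{aj})$. Define
$$Q_\lambda=\operatorname{conv}\{\chi(z,x):z\in[R]^m,\ x\in X(\lambda,z)\}.$$

**Theorem 5.** *There is $\gamma>0$ such that, for all sufficiently large $q$ and every scheme of multiplicity $e^{\gamma q/8}$, we have $\mathrm{sxc}(Q_\lambda)\ge\exp(q/L^{39})$ for all but a fraction $q^{-2}$ of the labelings $\lambda$.*

We first derive the main results, with $\varepsilon=\gamma/10$.

*Proof of Theorem 3.* Let $q=k$. The ground set consists of the $mRb$ labels, hubs $o_a$ for $a\in[m]$, and connectors $c_{ai}$ for $a\in[m]$, $i\in[R]$. Given $\lambda$, we allow fixed points only at labels. We allow only the arcs $o_a\to c_{ai}$, the arcs $c_{ai}\to o_a$, and the arcs of the cycles
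$$c_{ai}\to\lambda(a,i,1)\to\dots\to\lambda(a,i,b)\to c_{ai}.$$
Setting all other variables to zero defines a face.

In a solution on this face, $o_a$ has some successor $c_{az_a}$. Going backwards along the cycle through $c_{az_a}$, we see that all its labels are fixed points. Hence, $c_{az_a}$ is mapped to $o_a$, and the other cycles of block $a$ are used completely. The solutions on the face thus correspond to the pairs $(z,x)$.

The triples $(\lambda,z,x)$ and $(\lambda^\sigma,z,x^\sigma)$ give the same solution of (1). Therefore, the sets of colorings $x$ whose solution lies in $X$ form a scheme. Each $Q_\lambda$ is a coordinate projection of a face of $\operatorname{conv}X$, and Theorem 5 applies. □

*Proof of Theorem 2.* Let $q=k-3$, and call the last three colors *control colors*. Write $R=2^h$ and identify $[R]$ with $\{0,1\}^h$.

The tree has a root and inner nodes $(a,\alpha)$, where $a\in[m]$ and $\alpha$ is a binary string of length less than $h$. The parent of $(a,\varnothing)$ is the root, and the parent of $(a,\alpha\beta)$, for a bit $\beta$, is $(a,\alpha)$. The leaves are the positions. The parent of $(a,\alpha\beta,j)$ is $(a,\alpha)$.

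Choose a control color $\delta(\alpha)$ for each string of length at most $h$ such that $\delta(\alpha)$, $\delta(\alpha0)$, $\delta(\alpha1)$ are always distinct. The *default color* of $(a,\alpha)$ is $\delta(\alpha)$, and that of the leaf $(a,i,j)$ is $\delta(i)$. Consider the face of $\mathrm P_k(G)$ defined by these conditions:

- The root has color $\delta(\varnothing)$.
- Every inner node has a control color.
- Every leaf has its default color or a value in $\Sigma$.

In a coloring on this face, $(a,\varnothing)$ deviates from its default. A deviating inner node $(a,\alpha)$ has color $\delta(\alpha\beta)$ for some bit $\beta$. This forces its child $(a,\alpha\beta)$, or all $b$ leaves $(a,\alpha\beta,j)$, to deviate as well. Hence, at least $m(h+b)$ nodes deviate. This is a linear inequality, and equality defines a smaller face.

On the smaller face, the deviating nodes of block $a$ form a single path to an option $z_a$, together with the $b$ leaves of that option. The colors of the inner nodes are determined by $z$, and the occupied leaves take arbitrary values in $\Sigma$. Conversely, every pair $(z,x)$ gives a proper coloring on this face.

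Let $X'$ be the union of the sets $\pi X$, where $\pi$ runs through representatives of the right cosets of $\mathfrak S_q$ in $\mathfrak S_k$. There are at most $k^3$ cosets. Thus, $X'$ is a selection for $\mathfrak S_q$ of multiplicity $k^3e^{\varepsilon k}\le e^{\gamma q/8}$.

Fix the labels of the root and the inner nodes, and let $\lambda$ distribute the remaining labels. The triples $(\lambda,z,x)$ and $(\lambda^\sigma,z,x^\sigma)$ give the same matrix in $\mathcal M_{n,k}$, so $X'$ induces a scheme. Moreover, $Q_\lambda$ is an affine image of a face of $\operatorname{conv}(X'\cap\mathrm P_k(G))$. Since $\mathrm P_k(G)$ is invariant, (F1) yields
$$\mathrm{sxc}(Q_\lambda)\le k^3\big(\mathrm{sxc}(\operatorname{conv}(X\cap\mathrm P_k(G)))+1\big).$$
Now apply Theorem 5 for each labeling of the root and the inner nodes. □

## 3. Representatives and Product Distributions

Let $\kappa=4L/s$. Define a distribution $u$ on $\Sigma$ by $u(0)=1/(1+q\kappa)$ and $u(d)=\kappa/(1+q\kappa)$ for $d\in[q]$. All its values are at least $2L/s\ge e^{-2L}$. We also write $u$ for its product over any set of slots.

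**Lemma 6.** *Every selection $X\subseteq\Sigma^I$ of multiplicity $K$ satisfies $u(X)\le2K/q!$.*

*Proof.* If $x$ leaves $j(x)$ colors unused, its orbit has $q!/j(x)!$ elements, all of the same measure. Hence, $u(X)\le K\,\mathbb E_u[j(x)!]/q!$. Furthermore,
$$\mathbb E_u[j(x)!]\le\sum_jj!\binom qj(1-ju(1))^s\le\sum_j(qe^{-2L})^j\le2.\qquad\square$$

Passing to a representative therefore raises the likelihood of a coloring by a factor of about $q!$. We show that no product distribution accounts for all of this factor. The reason is the following bound for a random assignment problem, which is proved in Appendix A.1.

**Lemma 7.** *There is $\gamma_0>0$ such that the following holds for large $q$. Let $C_1,\dots,C_q$ be independent and identically distributed on a finite set. Let $f_1,\dots,f_q$ be non-negative functions with $\prod_d\mathbb Ef_d(C_1)\le1$. Then*
$$\Pr\Big[\max_{\pi\in\mathfrak S_q}\prod_df_d(C_{\pi(d)})\ge q!\,e^{-\gamma_0q}\Big]\le e^{-\gamma_0q}.$$

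We fix $\gamma=\gamma_0/3$.

**Proposition 8.** *Let $p=\prod_{v\in I}p_v$ be a product distribution on $\Sigma^I$ with positive values, and let $x$ be drawn from $u$. Then*
$$\Pr\Big[\max_{\pi\in\mathfrak S_q}p(\pi x)/u(x)\ge q!\,e^{-\gamma q}\Big]\le e^{-\gamma q}.$$

*Proof.* Put $\beta_{vd}=qp_v(d)/(1-p_v(0))$ for $d\in[q]$. Then
$$p(x)/u(x)=D(x)\prod_{v:\,x_v\ne0}\beta_{v,x_v},$$
where $D(x)$ is the likelihood ratio of the set $\{v:x_v\ne0\}$. The factor $D$ is invariant under $\mathfrak S_q$ and has mean 1. It thus exceeds $e^{\gamma_0q/2}$ with probability at most $e^{-\gamma_0q/2}$.

Let $C_1,\dots,C_q$ be independent subsets of $I$, each containing each slot independently with probability $\kappa/(1+\kappa)$. They are pairwise disjoint with probability
$$\Big(\frac{1+q\kappa}{(1+\kappa)^q}\Big)^s\ge e^{-s(q\kappa)^2/2}=e^{-o(q)}.$$
Conditioned on this event, they are distributed as the color classes of $x$.

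Put $f_d(C)=\prod_{v\in C}\beta_{vd}$. Since $\sum_d\beta_{vd}=q$, the inequality of arithmetic and geometric means gives
$$\prod_d\mathbb Ef_d(C_1)=\prod_v\prod_d\frac{1+\kappa\beta_{vd}}{1+\kappa}\le1.$$
By Lemma 7, the probability in question is at most $e^{-\gamma_0q/2}+e^{-\gamma_0q+o(q)}\le e^{-\gamma q}$. □

## 4. Representatives under a Random Labeling

Fix a scheme as in Theorem 5. We use the further parameters
$$t=2\lfloor m/L^{37}\rfloor,\quad w=L^{12}t,\quad l_0=L^{24}t,\quad\Lambda=5Ll_0,\quad\eta=L^{-10}.$$
They satisfy
$$Lbl_0=O(s/L^{12})=o(q),\qquad t\ln R=\Theta(q/L^{38}),\qquad b\eta=o(\ln R),\tag{2}$$
$$\Lambda+L\sqrt{tb\Lambda}+tb\,(Lt/w+Ll_0/m)=o(tb\eta).\tag{3}$$

Draw $\lambda$ and $z$ uniformly and $x^0$ from $u$, all independently. Then draw $x$ uniformly among the points of $X(\lambda,z)$ in the orbit of $x^0$. Denote the law of $(\lambda,z,x)$ by $\mathbb P$. By Definition 2,
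$$(\lambda^\sigma,z,x^\sigma)\text{ has law }\mathbb P\text{ for every fixed }\sigma.\tag{4}$$

An expression such as $\mathbb P(x_v\mid\lambda,z_U,x_A)$ denotes the conditional probability of the realized value, so it is a random variable. For $T\subseteq[m]$, we abbreviate $x_{T\times[b]}$ by $x_T$.

### 4.1. Pins and Tables

A *table* $p$ assigns a distribution $p_\rho$ on $\Sigma$ to each position $\rho$. For given $z$, it defines the product distribution $p^z=\prod_{(a,j)}p_{(a,z_a,j)}$ on $\Sigma^I$.

A *pin* is a pair $(U,A)$ with $U\subseteq[m]$ and $A\subseteq U\times[b]$, where $A$ meets each set $\{a\}\times[b]$ in a possibly empty initial segment. Its *size* is $|U|$. The table of the pin is
$$p_{(a,i,j)}=\tfrac1s\,u+\big(1-\tfrac1s\big)\,\mathbb P(x_{aj}\in\cdot\mid\lambda,z_U,x_A,z_a=i),$$
where we use $u$ if the condition has probability zero. This table depends only on the pin and on $\lambda,z_U,x_A$. All its values are at least $e^{-4L}$.

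For $v\in U\times[b]$ and arbitrary $A\subseteq U\times[b]$, let
$$Y(v\mid U,A)=\ln\Big(\frac1s+\Big(1-\frac1s\Big)\frac{\mathbb P(x_v\mid\lambda,z_U,x_A)}{u(x_v)}\Big)\in[-2L,2L].$$
The *score* of a pin with table $p$ is
$$S(U,A)=\ln\frac{p^z(x)}{u(x)}=\sum_{(a,j)\in I}Y\big((a,j)\mid U\cup\{a\},A\big).$$
Let $S_l$ be the largest score of a pin of size at most $l$. There are at most $e^{2Ll_0}$ pins of size at most $l_0$. Counted together with a value of $x_A$, there are at most $e^{4Lbl_0}$.

Given a pin, call $T$ *small* if $\varnothing\ne T\subseteq[m]\setminus U$ and $|T|\le t$. For small $T$, put
$$\psi(T)=\ln\frac{\mathbb P(x_T\mid\lambda,z_{U\cup T},x_A)}{u(x_T)}.$$
A small set $T$ is *likely* if $\mathbb P(z_T\mid\lambda,z_U,x_A)>R^{-15|T|/16}$.

**Lemma 9.** *With probability at least $1-q^{-3}$, the following statements hold for all pins $(U,A)$ of size at most $l_0$, with table $p$, and all small sets $T$.*

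(a) *$S(U,A)\le\ln q!-\gamma q$.*

(b) *$\ln(p^z(x_T)/u(x_T))\le\psi(T)+\Lambda$.*

(c) *Every family of disjoint likely sets covers at most $m/L^5$ blocks.*

(d) *If $|U|\le l\le l_0-w$, then $\psi(T)\le\frac{|T|}mS_{l+w}+tb\eta$.*

*Proof.* We show that each statement fails with probability $o(q^{-3})$.

(a) For fixed $\lambda$ and $z$, at most $e^{4Lbl_0}=e^{o(q)}$ distributions $p^z$ can occur. Apply Proposition 8 to each of them and to $x^0$.

(b) The marginal of $p^z$ on $T\times[b]$ is determined by $\lambda,z_{U\cup T},x_A$. Hence, $p^z(x_T)/\mathbb P(x_T\mid\lambda,z_{U\cup T},x_A)$ has expectation at most 1. Use Markov's inequality and a union bound over at most $e^{4Ll_0}$ triples $(U,A,T)$.

(c) Fix $\lambda$, the pin, $z_U$, and a candidate value of $x_A$. For each small $T$, fewer than $R^{15|T|/16}$ values of $z_T$ make $T$ likely. The entries of $z$ outside $U$ are independent and uniform. Thus, given disjoint sets covering $N$ blocks are all likely with probability at most $R^{-N/16}$. There are at most $m^{2N}$ such families. The failure probability is therefore at most
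$$e^{4Lbl_0}\sum_{N>m/L^5}(m^2R^{-1/16})^N=\exp\big(O(s/L^{12})-\Omega(s/L^9)\big).$$

(d) Fix the pin, $T$, and a set $W$ with $T\subseteq W\subseteq[m]\setminus U$ and $|W|=w$. List the slots of $T\times[b]$ lexicographically as $v_1,v_2,\dots$. Put $A_i=A\cup\{v_1,\dots,v_{i-1}\}$ and $Y_i=Y(v_i\mid U\cup W,A_i)$. Let $\bar Y_i$ be the average of $Y(v\mid U\cup W,A_i)$ over $v\in(W\times[b])\setminus A_i$.

**Claim 1.** *Except with probability $e^{-\Lambda}$, we have $\psi(T)\le\sum_iY_i+\Lambda+1$.*

*Proof.* The ratio $\mathbb P(x_T\mid\lambda,z_{U\cup T},x_A)/\mathbb P(x_T\mid\lambda,z_{U\cup W},x_A)$ has expectation at most 1. It thus exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. By the chain rule, its denominator is at most $u(x_T)(1-1/s)^{-tb}\exp(\sum_iY_i)$, and $(1-1/s)^{-tb}\le e$. □

**Claim 2.** *Except with probability $e^{-\Lambda}$, we have $\sum_iY_i\le\sum_i\bar Y_i+4L\sqrt{tb\Lambda}$.*

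*Proof.* Let $\sigma$ be a permutation of $W\times[b]$, extended by the identity. Given $z_{U\cup W}$, the labelings $\lambda$ and $\lambda^\sigma$ determine each other. By (4), the value of $Y(v\mid U\cup W,A_i)$ at $(\lambda^\sigma,z,x^\sigma)$ therefore equals the value of $Y(\sigma v\mid U\cup W,\sigma A_i)$ at $(\lambda,z,x)$.

Now fix $(\lambda,z,x)$, choose $\sigma$ uniformly, and evaluate $Y_i$ and $\bar Y_i$ at $(\lambda^\sigma,z,x^\sigma)$. Given $\sigma v_1,\dots,\sigma v_{i-1}$, the slot $\sigma v_i$ is uniform in $(W\times[b])\setminus\sigma A_i$. Hence, the conditional expectation of $Y_i$ is $\bar Y_i$, and (F3) gives the stated tail bound. By (4), the same bound holds under $\mathbb P$. □

There are at most $e^{4Ll_0}$ quadruples $(U,A,T,W)$. Hence, except with probability $2e^{-Ll_0}$, both claims hold for all of them. Fix such an outcome, the pin, and $T$. We average over a uniformly chosen $W$.

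Restricting the average $\bar Y_i$ to the slots of $(W\setminus T)\times[b]$ changes it by at most $4Lt/w$. Choose a uniform block $a\in W\setminus T$ and put $W'=W\setminus\{a\}$. Given $W'$, the block $a$ is uniform outside $U\cup W'$. Moreover, $(U\cup W',A_i)$ is a pin of size at most $l+w$, and the terms $Y((a,j)\mid U\cup W,A_i)$ are exactly the contributions of block $a$ to its score. Including the blocks of $U\cup W'$ changes the average of these contributions by at most $4Ll_0/m$. Thus,
$$\mathbb E_W\bar Y_i\le S_{l+w}/s+4Lt/w+4Ll_0/m.$$
Summing over the $|T|b$ indices $i$ and using both claims and (3) proves (d). □

### 4.2. A Locally Spread Distribution

Let $\Omega=[R]\times\Sigma^b$. A pair $(z,x)$ corresponds to $\omega\in\Omega^m$ with $\omega_a=(z_a,x_a)$. A table $p$ defines the product distribution $\nu=\prod_a\nu_a$ on $\Omega^m$ by
$$\nu_a(i,\xi)=\frac1R\prod_{j\in[b]}p_{(a,i,j)}(\xi_j).$$

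**Proposition 10.** *For all but a fraction $q^{-2}$ of the labelings $\lambda$, there are a table $p$ with values at least $e^{-4L}$ and a distribution $\mu$ on triples $(z,x,J)$, where $x\in X(\lambda,z)$ and $J\subseteq[m]$, with the following properties.*

(i) *On the support of $\mu$, we have $\ln(p^z(x)/u(x))\le\ln q!-\gamma q$ and $m-|J|\le2m/L^5$.*

(ii) *For all $T\subseteq[m]$ with $|T|\le t$ and all $\bar\omega\in\Omega^T$, we have $\mu(T\subseteq J,\ \omega_T=\bar\omega)\le R^{t/7}\nu(\bar\omega)$.*

*Proof.* Call an outcome *good* if it satisfies the conclusions of Lemma 9. For each good outcome, we choose a pin and a set $J$.

The sequence $S_l$ is non-decreasing and lies in $[-2Ls,2Ls]$, and $l_0/w=L^{12}$. Hence, $S_{l+w}\le S_l+s\eta$ for some $l\in\{0,w,\dots,l_0-w\}$. Choose a pin $(U,A)$ that attains $S_l$, and let $p$ be its table. Let $g_a=\ln(p^z(x_a)/u(x_a))$, and let $\bar g=S_l/m$ be the average of the $g_a$. By (d), (b), and (3), every small $T$ satisfies
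$$\psi(T)\le|T|\bar g+2tb\eta,\qquad\sum_{a\in T}(g_a-\bar g)\le3tb\eta.\tag{5}$$

Partition the blocks $a\notin U$ with $g_a>\bar g$ into at most $\lceil m/t\rceil$ small sets. Then (5) yields
$$\sum_a(\bar g-g_a)_+=\sum_a(g_a-\bar g)_+\le3tb\eta\lceil m/t\rceil+4Lbl_0=O(s\eta).$$
Consequently, only $O(s\eta/\ln R)=O(m/L^6)$ blocks have $g_a<\bar g-\frac1{16}\ln R$. We obtain $J$ by deleting these blocks, the blocks of $U$, and the blocks covered by a maximal family of disjoint likely sets. By (c), we have $m-|J|\le2m/L^5$.

No small set $T\subseteq J$ is likely. For such a set, (5) gives
$$\mathbb P(z_T,x_T\mid\lambda,z_U,x_A)\le R^{-15|T|/16}e^{|T|\bar g+2tb\eta}u(x_T)\le R^{|T|/8}e^{2tb\eta}\nu(\omega_T).\tag{6}$$

For all but a fraction $q^{-2}$ of the labelings, the outcome is good with conditional probability at least $1/2$. Fix such a $\lambda$. For some pin $(U,A)$, the event $\mathcal E$ that the outcome is good and that this pin is chosen has conditional probability at least $\frac12e^{-2Ll_0}\ge e^{-\Lambda}$. Fix values of $z_U$ and $x_A$ with $\mathbb P(\mathcal E\mid\lambda,z_U,x_A)\ge e^{-\Lambda}$. These values fix the table $p$.

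Let $\mu$ be the law of $(z,x,J)$ conditioned on $\lambda,z_U,x_A$, and $\mathcal E$. Property (i) follows from (a) and the bound on $J$. Conditioning on $\mathcal E$ multiplies probabilities by at most $e^\Lambda$. Thus, (ii) follows from (6), because $\Lambda+2tb\eta=o(t\ln R)$. □

## 5. Valid Inequalities without Short Certificates

Fix $\lambda$, $p$, and $\mu$ as in Proposition 10. Let $y=(y_\rho)$ assign to each position $\rho$ an independent value with distribution $p_\rho$. Conditioning $y$ on $\omega_a=(i,\xi)$ means conditioning on $y_{(a,i,j)}=\xi_j$ for all $j\in[b]$. Averaging this conditional law over $\omega_a\sim\nu_a$ gives back the law of $y$.

The next lemma provides a square root whose terms decay with the number of blocks involved. It is proved in Appendix A.2. We write $\|\cdot\|$ for the Frobenius norm.

**Lemma 11.** *For each $y$, let $M(y)$ be a psd matrix of order $r\le e^q$ and trace at most $\tau$. Put $\Theta=R/q^3$. Then there are matrices $Z_T(\omega_T)$, for $T\subseteq[m]$, such that $Z=\sum_TZ_T$ satisfies*
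$$\mathbb E[M\mid\omega]=Z(\omega)Z(\omega)^{\mathsf T}\ \text{ for all }\omega\in\Omega^m,\qquad\mathbb E_\nu\|Z_T\|^2\le e\tau\,\Theta^{-|T|}.$$

*Proof of Theorem 5.* Let $d_y(z,x)$ be the number of slots $(a,j)$ with $x_{aj}\ne y_{(a,z_a,j)}$. Define
$$F_y(z,x)=\ln\frac{p^z(x)}{u(x)}+6L\,d_y(z,x)-\ln q!+\frac{\gamma q}2.$$
This is an affine function of $\chi(z,x)$, and $|F_y|\le q^2$. Call $y$ *valid* if $F_y\ge0$ on $Q_\lambda$.

**Claim 3.** *The vector $y$ is invalid with probability at most $e^{-\gamma q/4}$.*

*Proof.* All values of the table are at least $e^{-4L}$. Therefore,
$$\mathbb E\,e^{-6Ld_y(z,x)}\le p^z(x)(1+e^{-2L})^s\le e\,p^z(x).$$
Lemma 6 now gives
$$\mathbb E\sum_z\sum_{x\in X(\lambda,z)}e^{-F_y(z,x)}\le e\,q!\,e^{-\gamma q/2}\sum_zu(X(\lambda,z))\le2e\,R^me^{-3\gamma q/8}\le e^{-\gamma q/4}.$$
For invalid $y$, the double sum exceeds 1. □

Suppose that $\mathrm{sxc}(Q_\lambda)<r:=\lfloor R^{t/40}\rfloor$. By (F2), we have $F_y(z,x)=\operatorname{tr}(M(y)B(z,x))$ for all valid $y$ and all $x\in X(\lambda,z)$. The factors are psd of order $r$, with operator norm at most $q\sqrt r$. Put $M(y)=0$ for invalid $y$, and apply Lemma 11 with $\tau=qr^{3/2}$.

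Let $\hat Z=\sum_{|T|\le t/2}Z_T$. We have $\mathbb E_\nu\|Z\|^2\le\tau$ and
$$\big(\mathbb E_\nu\|Z-\hat Z\|^2\big)^{1/2}\le\sqrt{e\tau}\sum_{j>t/2}(m/\sqrt\Theta)^j\le\sqrt\tau\,R^{-t/4+o(t)}.$$
Write $ZZ^{\mathsf T}-\hat Z\hat Z^{\mathsf T}=Z(Z-\hat Z)^{\mathsf T}+(Z-\hat Z)\hat Z^{\mathsf T}$. By the Cauchy–Schwarz inequality, the trace norm satisfies
$$\mathbb E_\nu\|ZZ^{\mathsf T}-\hat Z\hat Z^{\mathsf T}\|_1\le\tau R^{-t/4+o(t)}.\tag{7}$$

For $(z,x,J)$ in the support of $\mu$ and $T\subseteq J$, define
$$\varphi(T)=\mathbb E[F_y(z,x)\mid\omega_T],\qquad\hat\varphi(T)=\mathbb E_{\omega'\sim\nu}\operatorname{tr}\Big((\hat Z\hat Z^{\mathsf T})(\omega_T,\omega'_{[m]\setminus T})\,B(z,x)\Big).$$
Clearly, $\hat\varphi\ge0$. The function $\varphi$ is affine in the incidence vector of $T$, because $F_y$ is a sum of terms that each involve one block. The function $\hat\varphi$ is a multilinear polynomial of degree at most $t$ in this vector, because each term of $\hat Z\hat Z^{\mathsf T}$ involves at most $t$ blocks.

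**Claim 4.** *For every $T$ with $|T|\le t$, we have $\mathbb E_\mu\big[\mathbf 1_{T\subseteq J}\,|\varphi(T)-\hat\varphi(T)|\big]\le R^{-t/20}$.*

*Proof.* Compare both functions with $\operatorname{tr}(\mathbb E[M\mid\omega_T]B(z,x))$. This gives
$$|\varphi(T)-\hat\varphi(T)|\le q^2\Pr[y\text{ invalid}\mid\omega_T]+q\sqrt r\;\mathbb E_{\omega'}\big\|(ZZ^{\mathsf T}-\hat Z\hat Z^{\mathsf T})(\omega_T,\omega'_{[m]\setminus T})\big\|_1.$$
The right-hand side depends only on $\omega_T$. By Proposition 10(ii), we may average it over $\nu$ at the cost of a factor $R^{t/7}$. Claim 3 and (7) then bound the expectation by
$$R^{t/7}q^2\big(e^{-\gamma q/4}+r^2R^{-t/4+o(t)}\big).$$
This is at most $R^{-t/20}$, since $t\ln R=o(q)$ and $\frac17+\frac1{20}-\frac14<-\frac1{20}$. □

Every multilinear polynomial $h$ of degree at most $t$ satisfies
$$h(J)=\sum_{T'\subseteq J,\ |T'|\le t}\ \sum_{T\subseteq T'}(-1)^{|T'\setminus T|}h(T).$$
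We apply this to $h=\varphi-\hat\varphi$. Claim 4 and $\hat\varphi\ge0$ yield
$$\mathbb E_\mu\varphi(J)\ge-(2m+1)^tR^{-t/20}\ge-1.$$

On the other hand, conditioned on $\omega_J$, only slots of blocks outside $J$ contribute to $d_y(z,x)$. By Proposition 10(i),
$$\varphi(J)\le-\gamma q/2+12Ls/L^5=-\gamma q/2+o(q).$$
This is a contradiction. Hence, $\mathrm{sxc}(Q_\lambda)\ge r$, and $r\ge\exp(q/L^{39})$ by (2). □

## 6. Conclusion

The packing orbitope has a compact formulation, and so do the two models studied here. We have shown that their combination need not have one, and that replacing the lexicographic rule by any other rule does not help. Neither semidefinite constraints nor keeping $e^{\varepsilon k}$ representatives per orbit avoids the loss.

Our results concern exact descriptions of the convex hull. They do not bound the running time of branch-and-cut for a color-symmetric objective.

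Two questions remain open. First, our instances have quasi-polynomially many rows, and we do not know whether polynomially many suffice. Second, Theorem 3 allows problem-dependent representatives, but its model is not a $k$-colorable subgraph problem. It would be interesting to obtain the same statement for a class of graphs in which $\mathrm P_k(G)$ has a compact description. Disjoint unions of cliques are a natural candidate.

## Appendix A. Omitted Proofs

### A.1. The Random Assignment Bound

*Proof of Lemma 7.* The statement is trivial if some $f_d$ has mean zero. Otherwise, we rescale so that all means are 1, which does not decrease the product. Let $f=\sum_df_d$ and $B_d=f_d/f$, with $B_d=1/q$ where $f=0$.

For $\theta\in(0,1)$, consider the bipartite graph that joins $i\in[q]$ to $d\in[q]$ if $B_d(C_i)>\theta$. Let $\operatorname{def}(\theta)$ be $q$ minus the size of a maximum matching. Put $N_d(\theta)=q\Pr[B_d(C_1)>\theta]$. Since $\sum_dB_d=1$, we have $\sum_d\int_0^1N_d(\theta)\,d\theta=q$.

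Let $K_0$ be the number of isolated nodes $d$. Let $K_2$ be the number of nodes $i$ that have at least two neighbors of degree one. Then $\operatorname{def}(\theta)\ge K_0+K_2$. From $(1-N/q)^q\ge e^{-N}(1-N^2/q)$ for $0\le N\le q$, we obtain
$$\mathbb EK_0\ge\sum_de^{-N_d}-1=\sum_d\theta(1-N_d-\ln\theta)+\sum_d\zeta_d-1.\tag{8}$$
Here $\zeta_d=\theta(e^{-y_d}-1+y_d)\ge0$ with $y_d=N_d+\ln\theta$.

**Claim 5.** *If $e^{-3}\le\theta\le e^{-2}$, then $\sum_d\zeta_d+\mathbb EK_2\ge e^{-14}q$.*

*Proof.* Call $d$ *moderate* if $3/2\le N_d\le4$. If $d$ is not moderate, then $|y_d|\ge1/2$, and hence $\zeta_d\ge e^{-3}/10$. This proves the claim if at least $q/6$ nodes are not moderate.

Otherwise, a fixed node $i$ has at least $5/4$ moderate neighbors in expectation. It never has more than $e^3$ neighbors. Hence, it has two moderate neighbors with probability at least $e^{-3}/4$. Given $C_i$, two such neighbors have no other neighbor with probability at least $(1-8/q)^{q-1}\ge e^{-9}$. Thus, $\mathbb EK_2\ge e^{-12}q/4$. □

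For a small constant $\theta_0>0$, let
$$V=\max_\pi\sum_d\ln\max\{B_d(C_{\pi(d)}),\theta_0\}.$$
For every $\pi$, at least $\operatorname{def}(\theta)$ of the values $B_d(C_{\pi(d)})$ are at most $\theta$. Therefore, $-V\ge\int_{\theta_0}^1\operatorname{def}(\theta)\,d\theta/\theta$. Using (8), Claim 5, and $\int_0^1(1-\ln\theta)\,d\theta=2$, we get
$$-\mathbb EV\ge q\Big(1+e^{-14}-\int_0^{\theta_0}(1-\ln\theta)\,d\theta\Big)-\ln\frac1{\theta_0}.$$
For a suitable $\theta_0$ and large $q$, this is at least $(1+4\delta)q$, where $\delta=e^{-15}/4$.

Changing one $C_i$ changes $V$ by at most $\ln(1/\theta_0)$. By (F3), we have $V\le-(1+3\delta)q$ except with probability $e^{-\Omega(q)}$. By Markov's inequality, $\prod_if(C_i)\le q^qe^{\delta q}$ except with probability $e^{-\delta q}$. If both bounds hold, then
$$\max_\pi\prod_df_d(C_{\pi(d)})\le e^V\prod_if(C_i)\le(q/e)^qe^{-2\delta q}\le q!\,e^{-2\delta q}.$$
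Any sufficiently small $\gamma_0$ now has the required property. □

### A.2. Square Roots

*Proof of Lemma 11.* Let $N=3r(1+|\Omega|)^m$, so that $m\ln N\le q^3$. We first treat a single block $a$. Its variables form $R$ independent vectors $y_1,\dots,y_R\in\Sigma^b$.

**Claim 6.** *Let $H(y_1,\dots,y_R)$ be psd, of order at most $N$ and trace at most $\tau'$. Put $\bar H=\mathbb EH$ and $H^{\omega_a}=\mathbb E[H\mid\omega_a]$. Then*
$$\mathbb E_{\omega_a\sim\nu_a}\big\|\sqrt{H^{\omega_a}}-\sqrt{\bar H}\big\|^2\le\frac{\tau'\ln N}R.$$

*Proof.* By continuity, we may assume that $H$ is positive definite. The relative entropy
$$D(H\,\|\,H')=\operatorname{tr}(H\ln H-H\ln H'-H+H')$$
is jointly convex [16]. It is at least $\|\sqrt H-\sqrt{H'}\|^2$. To see this, expand both quantities in the two eigenbases and use $\alpha\ln(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$.

Put $\Phi(H)=\operatorname{tr}(H\ln H)$ and $H_{(i)}=\mathbb E[H\mid y_1,\dots,y_i]$. Averaging over $y_1,\dots,y_{i-1}$ and using joint convexity gives
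$$\mathbb E\,D(H^{(i,y_i)}\,\|\,\bar H)\le\mathbb E\,D(H_{(i)}\,\|\,H_{(i-1)})=\mathbb E\Phi(H_{(i)})-\mathbb E\Phi(H_{(i-1)}).$$
Let $\bar\tau=\operatorname{tr}\bar H$. The sum of the right-hand sides over $i\in[R]$ is
$$\mathbb E\Phi(H)-\Phi(\bar H)\le\bar\tau\ln\tau'-\bar\tau\ln(\bar\tau/N)\le\tau'\ln N.$$
The last step uses $\bar\tau\le\tau'$ and $N\ge3$. Dividing by $R$ proves the claim. □

Let $v_a(\omega_a)$ be the row vector indexed by $\{*\}\cup\Omega$ that has entry 1 at $*$, entry $(\Theta\nu_a(\omega_a))^{-1/2}$ at $\omega_a$, and zeros elsewhere. Put $V_a=v_a\otimes\dots\otimes v_1\otimes\mathrm{Id}_r$. Let $y_{>a}$ denote the variables of the blocks after $a$. We construct psd matrices $H_a(y_{>a})$ of order $r(1+|\Omega|)^a$ and trace at most $(1+1/m)^a\tau$ such that
$$\mathbb E[M\mid\omega_1,\dots,\omega_a,y_{>a}]=V_aH_a(y_{>a})V_a^{\mathsf T}.\tag{9}$$

Start with $H_0=M$. Given $H_{a-1}$, fix $y_{>a}$ and apply Claim 6 to $H=H_{a-1}(\cdot,y_{>a})$. Let $C$ be the matrix with row blocks
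$$C_*=\sqrt{\bar H},\qquad C_{\omega_a}=(\Theta\nu_a(\omega_a))^{1/2}\big(\sqrt{H^{\omega_a}}-\sqrt{\bar H}\big)\quad(\omega_a\in\Omega),$$
and put $H_a=CC^{\mathsf T}$. Since $(v_a(\omega_a)\otimes\mathrm{Id})C=\sqrt{H^{\omega_a}}$, equation (9) follows from the same equation for $a-1$. By Claim 6, the bound on the trace grows by a factor of at most $1+\Theta\ln N/R\le1+1/m$.

Finally, put $Z=V_m\sqrt{H_m}$. Split each $v_a$ into its $*$-part and its $\omega_a$-part, and expand the tensor product. Let $Z_T$ be the term that uses the $\omega_a$-part exactly for $a\in T$. Then $Z_T(\omega_T)$ equals $(\Theta^{|T|}\nu(\omega_T))^{-1/2}$ times a block of $r$ rows of $\sqrt{H_m}$. Different values of $\omega_T$ use disjoint blocks of rows. Hence,
$$\mathbb E_\nu\|Z_T\|^2\le\Theta^{-|T|}\operatorname{tr}H_m\le e\tau\,\Theta^{-|T|}.\qquad\square$$
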